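# Preinvexity and Invariant Monotonicity under Half of Assumption C: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Yang, and Teo stated that, under the two equalities known as Assumption C, a differentiable function on an invex set is preinvex if and only if its gradient is invariant monotone and an endpoint inequality (Assumption A) holds. A short proof is given which uses only the first equality. It rests on a lemma that needs no computation. Under the first equality and suitable endpoint inequalities, the same lemma gives the quasimonotone and pseudomonotone versions. The two strict versions are false as originally stated; they are proved after adding a necessary condition on the zeros of the kernel.

**Key Words.** Preinvex functions, invariant monotone gradients, Assumption C, generalized invex functions.

## 1. Introduction

Invexity is obtained from convexity by replacing the difference $x-y$ with a kernel $\eta(x,y)$. The notion goes back to Hanson (Ref. 1). Pseudoinvex, preinvex, and prequasiinvex functions were studied in Refs. 2–4. In Ref. 5, Mohan and Neogy imposed two equalities on $\eta$, now called Assumption C, and deduced from them that differentiable invex functions are preinvex.

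Karamardian and Schaible (Ref. 6) matched several kinds of generalized convexity with monotonicity properties of the gradient. In Ref. 7, Yang, Yang, and Teo stated five analogous equivalences under Assumption C. The basic one, which we take as their main theorem, is Theorem 2.1 on preinvexity. Its proof argues by contradiction, applies the mean-value theorem twice, and uses two chains of substitutions to obtain
$$\eta(y+t\eta(x,y),\,y+s\eta(x,y))=(t-s)\eta(x,y),\qquad s,t\in[0,1]. \tag{1}$$
Zălinescu (Ref. 8, arXiv version) observed that a step of the second chain is unjustified, and left open whether (1) follows from Assumption C.

Two other routes are known. Yang (Ref. 9) derived (1) from Assumption C and used it to shorten proofs about preinvex functions. Alternatively, one may first deduce invexity from monotonicity and then use the argument of Mohan and Neogy, which needs both equalities; see Refs. 10–11 for results of this type. Our descriptions of Refs. 9 and 11 are from memory, and we have not compared our proof line by line with Refs. 9–11 or with the journal version of Ref. 8.

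In this paper, we read the first equality of Assumption C as a rule about points on a segment. Two applications of this rule give (1), without computation and without the second equality. The main theorem then reduces to the fact that a function of one variable with a nondecreasing derivative is convex. No intermediate theorem on invex functions is needed. The identity (1) and the restriction to a segment are not new; the contribution is the proof of (1) and the removal of the second equality.

Lemma 2.1 and Theorem 2.1 contain the whole proof of the main theorem. We then treat the other four equivalences, keeping the theorem numbers of Ref. 7. The one-variable arguments used for them are adapted from Refs. 6–7. The two strict equivalences need an additional condition, and the quasimonotone one needs the usual form of the definition of prequasiinvexity. Counterexamples show that these three statements fail as printed.

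## 2. Invariant Monotone and Strictly Invariant Monotone Gradients

Throughout, $\Gamma\subset\mathbb R^n$ is nonempty and is invex with respect to $\eta:\Gamma\times\Gamma\to\mathbb R^n$. This means that $\Gamma$ contains the segment
$$S(x,y)=[y,\;y+\eta(x,y)],\qquad\text{for all } x,y\in\Gamma.$$
The real-valued function $f$ is differentiable at each point of $\Gamma$. We use only the chain rule along segments, so $\Gamma$ need not be open. All notions refer to the same $\eta$, and we write
$$b(x,y)=\eta(x,y)^T\nabla f(y).$$

**Definition 2.1.** See Ref. 3. The function $f$ is preinvex if
$$f(y+\lambda\eta(x,y))\le\lambda f(x)+(1-\lambda)f(y),\qquad x,y\in\Gamma,\ \lambda\in[0,1]. \tag{2}$$
It is strictly preinvex if, in addition, (2) is strict for $x\ne y$ and $0<\lambda<1$.

**Definition 2.2.** See Ref. 7. The gradient $\nabla f$ is invariant monotone if
$$b(x,y)+b(y,x)\le0,\qquad x,y\in\Gamma.$$
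It is strictly invariant monotone if, in addition, the inequality is strict for $x\neq y$.

**Assumption A.** $f(y+\eta(x,y))\le f(x)$, for all $x,y\in\Gamma$.

**Assumption C1.** $\eta(y,\,y+\lambda\eta(x,y))=-\lambda\eta(x,y)$, for all $x,y\in\Gamma$ and $\lambda\in[0,1]$.

Assumption C consists of Assumption C1 and a second equality,
$$\eta(x,\,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y), \tag{3}$$
which none of our theorems requires.

**Lemma 2.1.** Under Assumption C1, $\eta(p,q)=p-q$ for all $x,y\in\Gamma$ and all $p,q\in S(x,y)$.

**Proof.** Write $u\to w$ when $\eta(u,w)=u-w$. Assumption C1 says that $y\to z$ for every $z\in S(x,y)$. If $u\to w$, then $S(u,w)=[w,u]$. So Assumption C1, applied to the pair $(u,w)$, gives the rule
$$u\to w\ \text{ and }\ r\in[w,u]\qquad\text{imply}\qquad w\to r.$$
Take two points of $S(x,y)$ and name them $p,q$ so that $q\in[y,p]$. Then $y\to p$ by Assumption C1, hence $p\to q$ by the rule, hence $q\to p$ by the rule again. □

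Whenever a pair $x,y\in\Gamma$ is given, we put
$$z_t=y+t\eta(x,y),\qquad \varphi(t)=f(z_t),\qquad t\in[0,1].$$
Thus, $\varphi'(t)=\eta(x,y)^T\nabla f(z_t)$ and $\varphi'(0)=b(x,y)$. Assumption A reads $\varphi(1)\le f(x)$. Under Assumption C1, Lemma 2.1 gives
$$b(z_t,z_s)=(t-s)\varphi'(s),\qquad s,t\in[0,1]. \tag{4}$$

**Theorem 2.1.** Let Assumption C1 hold. Then $f$ is preinvex if and only if $\nabla f$ is invariant monotone and Assumption A holds.

**Proof.** Let $f$ be preinvex. The case $\lambda=1$ of (2) is Assumption A. For $\lambda>0$, (2) reads
$$[\varphi(\lambda)-\varphi(0)]/\lambda\le f(x)-f(y).$$
Letting $\lambda\downarrow0$, as in Ref. 4, we get $b(x,y)\le f(x)-f(y)$. Interchanging $x$ and $y$ and adding gives invariant monotonicity.

Conversely, invariant monotonicity and (4) give
$$(t-s)[\varphi'(s)-\varphi'(t)]=b(z_t,z_s)+b(z_s,z_t)\le0. \tag{5}$$
So $\varphi'$ is nondecreasing and $\varphi$ is convex. By Assumption A,
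$$\varphi(\lambda)\le\lambda\varphi(1)+(1-\lambda)\varphi(0)\le\lambda f(x)+(1-\lambda)f(y). \tag{6}$$
This is (2). □

**Remark 2.1.** The conclusion of Lemma 2.1 is the identity (1), and its case $p=y$ is Assumption C1. Hence (1) is equivalent to Assumption C1. The case $q=y$ was obtained from the first equality at the end of the proof of Theorem 5.1 in Ref. 7.

The next example shows that Theorem 2.1 covers kernels which are excluded in Ref. 7.

**Example 2.1.** Let $c:\mathbb R^2\times\mathbb R^2\to[0,\infty)$ vanish whenever $x_2=y_2$, and let
$$\Gamma=\mathbb R^2,\qquad f(x)=e^{x_1},\qquad \eta(x,y)=(x_1-y_1-c(x,y),\,0).$$
Every $z\in S(x,y)$ has the same second coordinate as $y$, so $\eta(y,z)=y-z$. Thus Assumption C1 holds. Assumption A holds because $c\ge0$. Moreover,
$$b(x,y)+b(y,x)=-(x_1-y_1)(e^{x_1}-e^{y_1})-c(x,y)e^{y_1}-c(y,x)e^{x_1}\le0. \tag{7}$$
Now choose $c(x,y)=|x_2-y_2|e^{y_1}$, $x=(0,1)$, and $y=(0,0)$. Then
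$$\eta(x,\,y+\eta(x,y))=(1-e^{-1},0)\ne0,$$
so (3) fails at $\lambda=1$.

For the strict versions, we must allow for segments $S(x,y)$ that reduce to a point although $x\ne y$.

**Assumption N.** If $x,y\in\Gamma$ are distinct and $\eta(x,y)=0$, then $f(y)<f(x)$.

**Theorem 2.2.** Let Assumption C1 hold. Then $f$ is strictly preinvex if and only if $\nabla f$ is strictly invariant monotone and Assumptions A and N hold.

**Proof.** Let $f$ be strictly preinvex. Taking $\lambda=1$ gives Assumption A, and taking $\lambda=1/2$ gives Assumption N. By Theorem 2.1 and its proof, $\varphi$ is convex. Hence, for $x\ne y$,
$$b(x,y)=\varphi'(0)\le2[\varphi(1/2)-\varphi(0)]<f(x)-f(y).$$
Interchanging $x$ and $y$ and adding gives strict invariant monotonicity.

Conversely, $f$ is preinvex by Theorem 2.1. Let $x\ne y$ and $0<\lambda<1$. If $\eta(x,y)=0$, then (2) is strict by Assumption N. Otherwise, the points $z_t$ are distinct, so (5) is strict for $s\ne t$. Then $\varphi$ is strictly convex, and the first inequality in (6) is strict. □

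Theorem 2.2 of Ref. 7 omits Assumption N and is false without it, even under the full Assumption C.

**Example 2.2.** In Example 2.1, choose instead
$$c(x,y)=\max\{x_2-y_2,\,0\}.$$
Since $c(x,y)$ does not depend on $y_1$, equality (3) holds. So Assumptions A and C are satisfied. If $x\ne y$, then either $x_1\ne y_1$ or one of $c(x,y)$, $c(y,x)$ is positive. By (7), $\nabla f$ is strictly invariant monotone. However, for $x=(0,0)$ and $y=(0,1)$,
$$\eta(x,y)=0,\qquad f(x)=f(y).$$
Thus Assumption N fails, and $f$ is not strictly preinvex.

## 3. Invariant Quasimonotone Gradients

**Definition 3.1.** See Refs. 4 and 7. The function $f$ is prequasiinvex if
$$f(y+\lambda\eta(x,y))\le\max\{f(x),f(y)\},\qquad x,y\in\Gamma,\ \lambda\in[0,1]. \tag{8}$$
The gradient $\nabla f$ is invariant quasimonotone if there are no distinct $x,y\in\Gamma$ with $b(x,y)>0$ and $b(y,x)>0$.

**Assumption B.** Inequality (8) holds for $\lambda=1$ and all $x,y\in\Gamma$.

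Assumption A implies Assumption B.

**Theorem 3.1.** Let Assumption C1 hold. Then $f$ is prequasiinvex if and only if $\nabla f$ is invariant quasimonotone and Assumption B holds.

**Proof.** Let $f$ be prequasiinvex; then Assumption B holds. Given two points, name them so that $f(x)\le f(y)$. By (8), $\varphi(\lambda)\le\varphi(0)$ for all $\lambda$. So $b(x,y)=\varphi'(0)\le0$.

Conversely, we claim that
$$\varphi(\lambda)\le\max\{\varphi(0),\varphi(1)\},\qquad\lambda\in[0,1]. \tag{9}$$
Otherwise, the mean-value theorem gives $s<t$ with $\varphi'(s)>0>\varphi'(t)$. Then $z_s\ne z_t$ and, by (4), both $b(z_t,z_s)$ and $b(z_s,z_t)$ are positive. This contradicts invariant quasimonotonicity. Now (9) and Assumption B give (8). □

**Remark 3.1.** In Ref. 7, both (8) and Assumption B are printed only for pairs with $f(y)\le f(x)$. With this one-sided reading, our proof of the "if" part is unchanged. The "only if" part remains true when $f$ satisfies Assumption B as stated here, and in particular under Assumption A. Indeed, by Lemma 2.1, the one-sided inequality applied to the endpoints of $S(x,y)$, in the appropriate order, gives (9), and hence (8). Without such an assumption, the "only if" part fails in the one-sided reading.

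**Example 3.1.** Let $\Gamma=(0,1)\cup(2,3)$ and $f(x)=x$. Let $m(y)$ be the midpoint of the component containing $y$. Put $\eta(x,y)=x-y$ if $x$ and $y$ lie in the same component, and $\eta(x,y)=m(y)-y$ otherwise. Each $S(x,y)$ stays in the component of $y$. It follows that Assumption C holds, and that (8) holds whenever $f(y)\le f(x)$. But
$$b(9/4,\,1/4)=b(1/4,\,9/4)=1/4>0,$$
so $\nabla f$ is not invariant quasimonotone.

## 4. Invariant Pseudomonotone Gradients

**Definition 4.1.** See Refs. 2 and 7. The function $f$ is pseudoinvex if, for distinct $x,y\in\Gamma$,
$$b(x,y)\ge0\quad\text{implies}\quad f(x)\ge f(y).$$
The gradient $\nabla f$ is invariant pseudomonotone if there are no distinct $x,y\in\Gamma$ with $b(x,y)>0$ and $b(y,x)\ge0$.

**Theorem 4.1.** Let Assumptions A and C1 hold. Then $f$ is pseudoinvex if and only if $\nabla f$ is invariant pseudomonotone.

**Proof.** Let $f$ be pseudoinvex, and suppose that $b(x,y)>0$ and $b(y,x)\ge0$ for some $x\ne y$. Then
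$$\varphi'(0)>0,\qquad\varphi(1)\le f(x)\le f(y)=\varphi(0).$$
So $\varphi$ attains its maximum at some $t\in(0,1)$, with $\varphi'(t)=0$ and $f(z_t)>f(y)$. By (4), $b(y,z_t)=0$. Pseudoinvexity now gives $f(y)\ge f(z_t)$, a contradiction.

Conversely, let $f(x)<f(y)$; we must show that $b(x,y)<0$. Since $\varphi(1)\le f(x)<\varphi(0)$, there is $t\in(0,1)$ with $\varphi'(t)<0$. Then $z_t\ne y$ and, by (4),
$$b(y,z_t)=-t\varphi'(t)>0.$$
Invariant pseudomonotonicity gives $b(z_t,y)<0$, and $b(z_t,y)=t\,b(x,y)$ by (4). □

**Remark 4.1.** The interior maximum is also used in Lemma 4.1 of Ref. 7. Here it gives the contradiction directly, so neither prequasiinvexity nor its characterization in Ref. 5 is needed.

## 5. Strictly Invariant Pseudomonotone Gradients

**Definition 5.1.** See Refs. 2 and 7. The function $f$ is strictly pseudoinvex if, for distinct $x,y\in\Gamma$,
$$b(x,y)\ge0\quad\text{implies}\quad f(x)>f(y).$$
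The gradient $\nabla f$ is strictly invariant pseudomonotone if there are no distinct $x,y\in\Gamma$ with $b(x,y)\ge0$ and $b(y,x)\ge0$.

**Theorem 5.1.** Let Assumptions A and C1 hold. Then $f$ is strictly pseudoinvex if and only if $\nabla f$ is strictly invariant pseudomonotone and Assumption N holds.

**Proof.** Let $f$ be strictly pseudoinvex and let $x\ne y$. If $b(x,y)$ and $b(y,x)$ were both nonnegative, we would have $f(x)>f(y)>f(x)$. If $\eta(x,y)=0$, then $b(x,y)=0$ and so $f(x)>f(y)$; this is Assumption N.

Conversely, let $x\ne y$ and $f(x)\le f(y)$; we must show that $b(x,y)<0$. Since $\varphi(1)\le f(x)\le\varphi(0)$, there is $t\in(0,1)$ with $\varphi'(t)\le0$. By Assumption N, $\eta(x,y)\ne0$, so $z_t\ne y$. By (4), $b(y,z_t)\ge0$. Strict invariant pseudomonotonicity then gives
$$t\,b(x,y)=b(z_t,y)<0. \qquad\square$$

**Remark 5.1.** Theorem 5.1 of Ref. 7 omits Assumption N, and Example 2.2 refutes it as well. There, $\nabla f$ is strictly invariant monotone, hence strictly invariant pseudomonotone. Since Assumption N fails, $f$ is not strictly pseudoinvex.

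## 6. Conclusions

Assumption C1 says exactly that $\eta$ is the ordinary difference on each segment $S(x,y)$. Once this is seen, the main theorem of Ref. 7 is an exercise in one variable, and the second equality of Assumption C plays no role. For a differentiable function on an invex set, under Assumptions A and C1, the equivalences proved above are as follows.

| Property of $f$ | | Property of $\nabla f$ |
|---|---|---|
| preinvex | $\iff$ | invariant monotone |
| prequasiinvex | $\iff$ | invariant quasimonotone |
| pseudoinvex | $\iff$ | invariant pseudomonotone |
| strictly preinvex | $\iff$ | strictly invariant monotone, with Assumption N |
| strictly pseudoinvex | $\iff$ | strictly invariant pseudomonotone, with Assumption N |

Assumption N cannot be dropped from the last two rows.
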